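\documentclass{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\numberwithin{equation}{section}

\title{A short proof of the linear convergence of iterated Bregman projections and of the alternating algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \noindent\textbf{\textsf{Abstract.}} We give a short, self-contained proof of the theorem of Bargetz and Medjic on the linear convergence of iterated Bregman projections onto two closed subspaces of a uniformly convex Banach space. Along the iteration, the error in the Bregman distance is a multiple of a difference of two powers of norms, and the definition of the modulus of convexity turns this difference into a bound for the error in norm. Neither the Xu--Roach inequalities nor a Cauchy sequence argument is needed. The constants are explicit, and G\^ateaux differentiability of the norm is the only smoothness required. The same reasoning gives the corresponding result for the alternating algorithm without duality and without any smoothness.
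\end{abstract}

\section{Introduction}

Let $M$ and $N$ be closed linear subspaces of a uniformly convex Banach space $X$. Each $x\in X$ has exactly one nearest point $P_Mx$ in $M$. The \emph{alternating algorithm}
\begin{equation}\label{eq:Alt}
  x_0:=x,\qquad x_{2n+1}:=(I-P_M)x_{2n},\qquad x_{2n+2}:=(I-P_N)x_{2n+1}
\end{equation}
seeks the best approximation to $x$ from $M+N$ by subtracting best approximations from $M$ and from $N$ in turn.

In Hilbert spaces its convergence goes back to J.~von~Neumann~\cite{Neumann}. F.~Deutsch proved in~\cite{Deutsch} that $x_n\to(I-P_{M+N})x$ whenever $X$ is uniformly convex and uniformly smooth and $M+N$ is closed. In~\cite{Pinkus}, A.~Pinkus treated finitely many subspaces and asked how fast the convergence is.

C.~Bargetz and E.~Medjic approached this question in~\cite{BM} through the projections introduced by L.~Bregman in~\cite{Bregman}. With $\Pi^p_M$ denoting the Bregman projection onto $M$ for the function $\frac1p\|\cdot\|^p$, they considered the sequence
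\begin{equation}\label{eq:Breg}
  x_0:=x,\qquad x_{2n+1}:=\Pi^p_Mx_{2n},\qquad x_{2n+2}:=\Pi^p_Nx_{2n+1}.
\end{equation}
Their main result reads as follows; the terminology is explained in Sections~\ref{sec:Prelim} and~\ref{sec:Reg}.

\begin{theorem}[{Theorem~4.6 in~\cite{BM}}]\label{thm:BM}
  Suppose that $X$ is uniformly convex and uniformly smooth and that $(M,N)$ is boundedly linear Bregman regular. For each $x\in X$, the sequence~\eqref{eq:Breg} tends to $z=\Pi^p_{M\cap N}x$. If $X$ is also $\rho$-convex and $\sigma$-smooth with $\sigma\le p\le\rho$, then both $D_p(z,x_n)$ and $\|z-x_n\|$ admit a bound of the form $Cq^n$ with $C>0$ and $0<q<1$.
\end{theorem}

By applying this in $X^*$ and using a decomposition theorem of Y.~Alber~\cite{Alber}, they obtained a condition for the linear convergence of~\eqref{eq:Alt}, see Proposition~5.4 in~\cite{BM}.

The proof in~\cite{BM} derives from regularity that the Bregman distance of $x_n$ to $M\cap N$ decays geometrically. Most of the work lies in getting from there to the statement about $z$. The sequence is shown to be Bregman monotone and then to be a Cauchy sequence, its limit is identified, and the rate is carried over by comparing $D_p(u,v)$ with $D_p(v,u)$. This relies on the inequalities of Z.~B.~Xu and G.~F.~Roach~\cite{XuRoach}, both for uniformly convex and for uniformly smooth spaces.

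Two simplifications are available in the literature. First, for subspaces all iterates have the same Bregman projection onto the intersection. For the relative entropy this transitivity property is found in I.~Csisz\'ar's article~\cite{Csiszar}. V.~Kostic and S.~Salzo prove it for Legendre functions on Euclidean spaces in their study of linear convergence, see Lemma~2.8 and Theorem~4.5 in~\cite{KosticSalzo}. Apart from~\cite{BM}, theirs is the closest work known to us. Second, B.~Sprung gave in~\cite{Sprung} a simpler proof of the Xu--Roach inequalities, in which the lower bound for $D_p$ comes from convex conjugation and the modulus of smoothness of $X^*$.

We use the first of these observations, and we show that no general comparison between $D_p$ and the norm is then needed. The reason is the identity
\[
  \langle j_p(x_n),z\rangle=\|z\|^p ,
\]
where $j_p$ is the duality mapping. It makes $D_p(z,x_n)$ a multiple of $\|x_n\|^p-\|z\|^p$, and it also bounds the norm of the midpoint of $x_n$ and $z$ from below. The definition of the modulus of convexity then gives the convergence, the limit and the rate at once. The resulting proof of Theorem~\ref{thm:BM} consists of Lemmas~\ref{lem:Midpoint} and~\ref{lem:Projection} and Theorem~\ref{thm:Main}. It requires neither uniform smoothness nor any restriction on $p\in(1,\infty)$, and the rate for $D_p(z,x_n)$ requires no power type assumption. In Section~\ref{sec:Alt} we treat the alternating algorithm in the same way, working in $X$ itself.

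\section{Preliminaries and Notation}\label{sec:Prelim}

Throughout, $X$ is a real Banach space, $1<p<\infty$ and $\frac1p+\frac1{p^*}=1$. We assume $\dim X\ge2$, since otherwise both iterations reach their limit after two steps. The \emph{modulus of convexity} is the nondecreasing function
\[
  \delta_X(\varepsilon)=\inf\left\{1-\frac{\|u+v\|}{2}\colon \|u\|\le1,\ \|v\|\le 1,\ \|u-v\|\ge\varepsilon\right\},\qquad 0\le\varepsilon\le2.
\]
Restricting $u$ and $v$ to the unit sphere, as in~\cite{BM}, defines the same function, see e.g.~\cite{Danes}. One calls $X$ \emph{uniformly convex} if $\delta_X$ is positive on $(0,2]$; such spaces are reflexive and strictly convex. One calls $X$ \emph{$\rho$-convex} if $\delta_X(\varepsilon)\ge c\varepsilon^\rho$ on $[0,2]$ for some $c>0$. Since $\varepsilon\le 2$, the exponent may be increased at the cost of changing $c$. So for every such space we can choose $c$ and $\rho$ with
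\begin{equation}\label{eq:Power}
  c>0,\qquad \rho\ge p\qquad\text{and}\qquad \delta_X(\varepsilon)\ge c\varepsilon^\rho\quad\text{for } 0\le\varepsilon\le2.
\end{equation}

The following lemma is our only geometric tool. It is a quantitative variant of the classical midpoint argument for the Radon--Riesz property of uniformly convex spaces.

\begin{lemma}\label{lem:Midpoint}
  Let $X$ be uniformly convex and $R>0$. Suppose that $z\in X$ and the sequence $(x_n)_{n=0}^\infty$ satisfy
  \begin{equation}\label{eq:Midpoint}
    \|z\|\le\|x_n\|\le R\qquad\text{and}\qquad 2\|z\|^p\le\|x_n\|^{p-1}\|x_n+z\|
  \end{equation}
  for all $n$, and put $e_n:=\|x_n\|^p-\|z\|^p$.
  \begin{enumerate}[(i)]
  \item If $e_n\to0$, then $x_n\to z$.
  \item If~\eqref{eq:Power} holds, then $c\,\|x_n-z\|^\rho\le R^{\rho-p}e_n$ for all $n$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Fix $n$ with $x_n\ne z$ and write $r=\|x_n\|$ and $s=\|x_n-z\|$, so that $0<s/2\le r\le R$. The definition of $\delta_X$, applied to $x_n/r$ and $z/r$, gives $\|x_n+z\|\le 2r(1-\delta_X(s/r))$. Inserting this into~\eqref{eq:Midpoint}, we find
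  \[
    e_n\ge r^p\,\delta_X(s/r).
  \]
  If $s\ge\varepsilon>0$, the right-hand side is at least $(\varepsilon/2)^p\delta_X(\varepsilon/R)>0$, which proves~(i). Under~\eqref{eq:Power} it is at least $cr^{p-\rho}s^\rho\ge cR^{p-\rho}s^\rho$, which proves~(ii).
\end{proof}

The space $X$ is \emph{smooth} if its norm is G\^ateaux differentiable on $X\setminus\{0\}$. This includes the uniformly smooth spaces and the $\sigma$-smooth ones, that is, those whose modulus of smoothness is $o(\tau)$, respectively $O(\tau^\sigma)$ with $\sigma>1$. In a smooth space the G\^ateaux derivative of $\frac1p\|\cdot\|^p$ is the \emph{duality mapping} $j_p\colon X\to X^*$. All we need to know about it is that
\begin{equation}\label{eq:Duality}
  \langle j_p(y),y\rangle=\|y\|^p\qquad\text{and}\qquad\|j_p(y)\|=\|y\|^{p-1},
\end{equation}
see e.g. Chapter~I of~\cite{Cioranescu}.

\begin{definition}
  Let $X$ be uniformly convex and smooth. The \emph{Bregman distance} of $v,y\in X$ is
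  \begin{equation}\label{eq:Distance}
    \begin{aligned}
      D_p(v,y)&:=\frac1p\|v\|^p-\frac1p\|y\|^p-\langle j_p(y),v-y\rangle\\
      &\phantom{:}=\frac1p\|v\|^p-\langle j_p(y),v\rangle+\frac1{p^*}\|y\|^p.
    \end{aligned}
  \end{equation}
  For a closed linear subspace $V$, the \emph{Bregman projection} $\Pi^p_Vy$ is the minimiser of $D_p(\cdot,y)$ on $V$, and $D_p(V,y):=D_p(\Pi^p_Vy,y)$ is the minimal value.
\end{definition}

Convexity of $\|\cdot\|^p$ gives $D_p\ge0$, and hence $D_p(V,y)=0$ for $y\in V$. The minimiser exists and is unique, because $D_p(\cdot,y)$ is continuous, strictly convex and coercive on the reflexive space~$V$.

\section{Bregman distances to subspaces and regular pairs}\label{sec:Reg}

In this section $X$ is uniformly convex and smooth. The next lemma is known: for~(i) see Proposition~3.7 in~\cite{SSL}, and a dual form of~(ii) occurs in the proof of Proposition~5.4 in~\cite{BM}. We include the proof.

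\begin{lemma}\label{lem:Projection}
  Let $V\subset X$ be a closed linear subspace and let $y\in X$.
  \begin{enumerate}[(i)]
  \item A point $w\in V$ equals $\Pi^p_Vy$ if and only if $j_p(w)$ and $j_p(y)$ agree on $V$.
  \item For $w=\Pi^p_Vy$ we have $\langle j_p(y),w\rangle=\|w\|^p$ and $p^*D_p(w,y)=\|y\|^p-\|w\|^p$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The convex function $D_p(\cdot,y)$ is minimal on $V$ at $w$ precisely when its derivative $j_p(w)-j_p(y)$ vanishes on $V$. This is~(i). Evaluating at $w$ gives $\langle j_p(y),w\rangle=\langle j_p(w),w\rangle=\|w\|^p$, and substituting this into~\eqref{eq:Distance} completes~(ii).
\end{proof}

\begin{definition}[{Definition~3.1 in~\cite{BM}}]
  A pair $(M,N)$ of closed linear subspaces is \emph{boundedly linear Bregman regular} if each bounded set $S\subset X$ admits a constant $\kappa$ with
  \begin{equation}\label{eq:Regular}
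    D_p(M\cap N,y)\le\kappa\max\{D_p(M,y),D_p(N,y)\}\qquad\text{for all }y\in S.
  \end{equation}
\end{definition}

This covers the \emph{linear Bregman regular} pairs, for which one constant serves on all of $X$. As $\kappa$ may be enlarged, we always take $\kappa>1$.

\section{Linear convergence of iterated Bregman projections}

We can now prove Theorem~\ref{thm:BM} in the following stronger form.

\begin{theorem}\label{thm:Main}
  Let $X$ be uniformly convex and smooth, let $(M,N)$ be boundedly linear Bregman regular and let $x\in X$. Choose $\kappa>1$ such that~\eqref{eq:Regular} holds on $S=\{y\in M\cup N\colon\|y\|\le\|x\|\}$, and put $q:=1-1/\kappa$. Then the sequence~\eqref{eq:Breg} converges to $z:=\Pi^p_{M\cap N}x$ and
  \begin{equation}\label{eq:RateBregman}
    D_p(z,x_n)\le q^{n-1}D_p(z,x)
  \end{equation}
  for all $n$. If $X$ satisfies~\eqref{eq:Power}, then also
  \begin{equation}\label{eq:RateNorm}
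    \|x_n-z\|\le c^{-1/\rho}\,\|x\|\,q^{(n-1)/\rho}.
  \end{equation}
\end{theorem}

\begin{proof}
  We may assume $x\neq0$. By Lemma~\ref{lem:Projection}(i), the functionals $j_p(x_{n+1})$ and $j_p(x_n)$ agree on $M$ or on $N$. So on $M\cap N$ every $j_p(x_n)$ agrees with $j_p(x)$ and hence with $j_p(z)$, which means that $z=\Pi^p_{M\cap N}x_n$ for all $n$.

  Put $e_n:=\|x_n\|^p-\|z\|^p$. Both $z$ and $x_{n+1}$ are Bregman projections of $x_n$, so Lemma~\ref{lem:Projection}(ii) gives
  \[
    e_n=p^*D_p(z,x_n)\qquad\text{and}\qquad e_n-e_{n+1}=p^*D_p(x_{n+1},x_n).
  \]
  These numbers are nonnegative, and therefore $\|z\|\le\|x_n\|\le\|x\|$. For $n\ge1$ the point $x_n$ lies in one of the two subspaces and $x_{n+1}$ is its projection onto the other. Thus~\eqref{eq:Regular} with $y=x_n$ reads
  \[
    e_n\le\kappa(e_n-e_{n+1}),\qquad\text{that is,}\qquad e_{n+1}\le qe_n.
  \]
  Together with $e_1\le e_0$ this yields $e_n\le q^{n-1}e_0$ for all $n$, which is~\eqref{eq:RateBregman}.

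  Finally, Lemma~\ref{lem:Projection}(ii) and~\eqref{eq:Duality} show that
  \[
    2\|z\|^p\le\|x_n\|^p+\|z\|^p=\langle j_p(x_n),x_n+z\rangle\le\|x_n\|^{p-1}\|x_n+z\|.
  \]
  Hence Lemma~\ref{lem:Midpoint} applies with $R=\|x\|$. Since $e_n\le q^{n-1}\|x\|^p$, its first part gives $x_n\to z$ and its second part gives~\eqref{eq:RateNorm}.
\end{proof}

\begin{remark}
  Every assertion of Theorem~\ref{thm:BM} is contained in this result, because uniformly smooth spaces are smooth and $\rho$-convexity with $p\le\rho$ is exactly~\eqref{eq:Power}. The assumptions involving $\sigma$ are not used. A $\rho$-convex space with $\rho<p$ satisfies~\eqref{eq:Power} with exponent $p$, so the convergence in norm is linear in that case too.
\end{remark}

The following example shows that~\eqref{eq:RateBregman} cannot be improved in general.

\begin{example}
  Take $p=2$ and two lines $M$ and $N$ through the origin of the Euclidean plane which meet at an angle $\theta\in(0,\pi/2)$. Here $D_2(v,y)=\frac12\|v-y\|^2$, and~\eqref{eq:Regular} holds on $M\cup N$ with $\kappa=1/\sin^2\theta$, so that $q=\cos^2\theta$. For $x\in M$ and $n\ge1$ we have $z=0$ and $\|x_n\|=(\cos\theta)^{n-1}\|x\|$. Thus~\eqref{eq:RateBregman} is an equality.
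\end{example}

\section{Linear convergence of the alternating algorithm}\label{sec:Alt}

For the sequence~\eqref{eq:Alt}, it is the coset of $x_n$ modulo $M+N$ that stays fixed, and the lower bound for the midpoint comes from the convexity of this coset. We write $d(y,V)$ for the distance in norm from $y$ to $V$.

\begin{proposition}\label{prop:Alt}
  Let $M$ and $N$ be closed linear subspaces of a uniformly convex Banach space $X$, let $W:=\overline{M+N}$ and let $x\in X$. Suppose that for some $q\in(0,1)$ we have
  \begin{equation}\label{eq:DualRegular}
    \min\{d(y,M)^p,d(y,N)^p\}\le q\|y\|^p+(1-q)\,d(y,W)^p
  \end{equation}
  whenever $\|y\|\le\|x\|$. Then the sequence~\eqref{eq:Alt} converges to $z:=(I-P_W)x$. If $X$ satisfies~\eqref{eq:Power}, then
  \[
    \|x_n-z\|\le c^{-1/\rho}\,\|x\|\,q^{(n-1)/\rho}
  \]
  for all $n$.
\end{proposition}

\begin{proof}
  Again we may assume $x\ne0$. All $x_n$ lie in the convex set $x+W$, whose element of least norm is $z$, and no step of~\eqref{eq:Alt} increases the norm. Hence
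  \[
    d(x_n,W)=\|z\|\le\|x_n\|\le\|x\|\qquad\text{and}\qquad 2\|z\|\le\|x_n+z\|,
  \]
  which implies~\eqref{eq:Midpoint} with $R=\|x\|$.

  For odd $n$ we have $d(x_n,M)=d(x_{n-1},M)=\|x_n\|$ and $d(x_n,N)=\|x_{n+1}\|$. For even $n\ge2$ the same holds with $M$ and $N$ exchanged. So for $y=x_n$ with $n\ge1$, the left-hand side of~\eqref{eq:DualRegular} is $\|x_{n+1}\|^p$. Subtracting $\|z\|^p$ from both sides, we see that $e_n:=\|x_n\|^p-\|z\|^p$ satisfies $e_{n+1}\le qe_n$ for $n\geq 1$. Therefore $e_n\le q^{n-1}\|x\|^p$ for all $n$, and both claims follow from Lemma~\ref{lem:Midpoint}.
\end{proof}

\begin{remark}
  With $q=1-1/\kappa$, inequality~\eqref{eq:DualRegular} is the condition of Proposition~5.4 in~\cite{BM}. Its right-hand side is nondecreasing in $q$, so nothing is lost by excluding $\kappa=1$. That result is therefore a special case of Proposition~\ref{prop:Alt}, whose proof uses neither smoothness of $X$ nor closedness of $M+N$.
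\end{remark}

\end{document}
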